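# N-Gram Graphs with Finite-State Attributes Identify Almost No Alkanes

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-gram graph of Liu, Demirel and Liang represents a molecule by sums of products of vertex embeddings along walks. Its guarantees concern walk counts, and they extend to the molecule through the claim that these counts typically determine the graph. We show that this claim fails for large acyclic alkanes under the uniform distribution on isomers. For any fixed finite-state rule assigning atom attributes, only an exponentially small fraction of the $m$-carbon alkanes can be recovered, whatever the embedding dimension and walk length. The same holds when the scalar weights are replaced by triangular matrices of any fixed size. We also determine the cost of three repairs. For neighborhood attributes, radius $\Theta(\log m)$ is necessary and sufficient to identify most alkanes. With degree attributes, triangular matrices of size $\Theta(\nu)$ are necessary and sufficient to separate all alkanes with at most $\nu$ symmetry classes of atoms. In exact arithmetic, two passes of the original method, with a relabeling between them, identify every tree.

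## 1 Introduction

A representation that is computed once and reused across tasks sets a ceiling for all of them. If it confuses two molecules, so does every model trained on it.

The N-gram graph [1] is such a representation, and its analysis has two steps. The first uses compressed sensing to prove that the embedding preserves count statistics of walks. The second is informal: the counts are said to determine typical graphs, so that a predictor on the embedding can match the best predictor on the molecule. Better compressed sensing bounds can sharpen the first step, but the second step limits what any such improvement can achieve.

Trees are a natural test of the second step. Color refinement identifies every tree, so a failure on trees cannot be blamed on message passing in general. One might hope to fix a failure by adding atom attributes, or by letting the embedding matrix vary along the walk. This leads to our question: *how much must be added to the N-gram graph before it determines a typical acyclic molecule?*

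We show that no fixed finite-state attribute rule is enough, even together with a fixed number of changes of the embedding matrix. For each such extension we construct two substituents that can be exchanged anywhere in an alkane without changing the output. Almost every large alkane then has exponentially many indistinguishable isomers, and there is a local, additive property whose sign the embedding cannot predict better than chance. The construction is efficient enough to give the optimal order of both the neighborhood radius and the matrix size.

**Related Work.** Schwenk [2] used exchangeable limbs to show that almost all trees have a cospectral mate. McKay [3] found a 16-vertex limb that works for several matrices at once. Botti and Merris [4] treated the generalized Laplacians, whose diagonal is an affine function of the degree. Matsen and Evans [5] did the same for binary trees, using a computer-verified pair with 17 leaves; see also Godsil and Sun [6]. These are the closest results. Our starting tree comes from McKay's construction, and we do not claim it, or our simplest 17-leaf pair, as new. We go further by preserving walk sums for arbitrary weights on arbitrary finite-state attributes, including noncommuting triangular weights, and by proving matching upper bounds.

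In the positive direction, McKay's leaf pruning shows that unrestricted words in the adjacency and degree matrices determine trees [3, 6]. Lu and Li [7] develop this for the action on the all-ones vector, and the upper bound in Theorem 4 uses the same argument. Enriching labels before counting walks goes back to Mahé et al. [8]. Kriege [9] reaches the power of color refinement by re-encoding after every step of a walk. Theorem 5 needs only one re-encoding on trees.

Several proof devices have precedents. Our doubling step is a Prouhet-type cancellation, related to the trees Davidson and Dym [10] use to study approximate separation. Idempotent tree patterns appear in [11], the insertion count follows [12], and the upper bound in Theorem 3 is a shotgun assembly statement in the sense of [13].

## 2 Preliminaries

**Alkanes.** An *alkane* is a tree of maximum degree at most 4, taken up to isomorphism. Let $\mathcal T_m$ be the set of alkanes with $m$ vertices, and let $t_m=|\mathcal T_m|$. A *branch* is a rooted tree with at most three children per vertex. A *branch of $G$* is one side of an edge of $G$, rooted at its end of that edge.

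**Embeddings.** The *type* $\tau(i)$ of a vertex is its whole attribute vector. Each row of the vertex embedding matrix $W$ assigns a real weight $x_\tau$ to each type. The corresponding coordinate of the $n$-gram embedding is

$$f_{(n)}(G)=\sum_{\text{walks }(i_1,\dots,i_n)}x_{\tau(i_1)}\cdots x_{\tau(i_n)}. \tag{1}$$

The N-gram graph concatenates these numbers over the $r$ rows and all $n\le T$. We allow arbitrary weights, which includes the weights of [1] that are additive over attributes.

**Definition 1.** Two typed graphs are *$d$-equivalent* if the sums (1) agree for every $n$ and every assignment of real upper triangular $d\times d$ matrices to the types. We call $d$ the *width*.

Equivalence at one width implies equivalence at all smaller widths.

**Lemma 1.** *Two $d$-equivalent graphs have:*

*(a) the same count statistics of [1], and the same N-gram graph for all $W,r,T$;*

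*(b) the same output when $W$ depends on the position in the walk and changes at most $d-1$ times;*

*(c) the same number of walks with each type sequence of length at most $d$.*

**Attribute Rules.** Let $Q$ be a finite set, and let $\delta$ map multisets of at most four elements of $Q$ to $Q$. The *state* of a rooted tree is $\delta$ applied to the states of its child subtrees.

**Definition 2.** An attribute rule is *finite-state* if, for some such $(Q,\delta)$, the type of $i$ in $G$ is a function of the state of $G$ rooted at $i$.

The degree is finite-state, and on alkanes it determines every attribute used in [1]. The *radius-$\rho$ rule*, for $\rho\ge1$, assigns to a vertex the isomorphism class of its rooted ball of radius $\rho$. This is a Morgan-style atom identifier without hash collisions. It is finite-state, with truncation at depth $\rho$ as the state. By the standard translation of logic into tree automata [14], so is any finite list of vertex properties definable in monadic second-order logic.

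## 3 Exchangeable Branches

The construction starts from a pair that works for scalar weights and then repeatedly doubles the width.

### 3.1 The Base Pair

A *context* $E$ is a branch with one leaf position left as a hole, and $E[X]$ is the result of filling the hole with $X$. The trivial context is the hole alone. Let $\langle X,Y\rangle$ be a new root, called a *junction*, with child subtrees $X$ and $Y$. Fix a context $E$ and a branch $C$, and put

$$X*Y=E[\langle X,Y\rangle].$$

A *term* is a branch built from copies of $C$ using $*$. Let $\Gamma$ be the following tree.

```
1 - 2 - 3 - 4 - 5 - 6 - 7 - 8 - 9 - 10
        |           |           |
        11          13          16
        |           |
        12          14
                    |
                    15
```

Root $\Gamma$ at vertex 4. Add copies of $C$ until every vertex of $\Gamma$ has two children, and read each vertex of $\Gamma$ as the operation $*$. This gives a term $A_0$. Rooting at vertex 7 instead gives $B_0$.

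### 3.2 Doubling

Define

$$A_{k+1}=(A_k*A_k)*(B_k*B_k),\qquad B_{k+1}=(A_k*B_k)*(A_k*B_k). \tag{2}$$

Both $A_k$ and $B_k$ use $17\cdot4^k$ copies of $C$ and $17\cdot4^k-1$ operations. Choosing $E$ and $C$ to suit the attribute rule gives the following.

**Proposition 1.** *For every finite-state rule and every $d$, there are non-isomorphic branches $A,B$ of the same size $s$ with the following property. Replacing a branch $A$ of any alkane by $B$, and recomputing all types, gives a $d$-equivalent alkane.*

*For the radius-$\rho$ rule one can take $s\le136(\rho+1)d^2$. For the degree rule one can take $A_k,B_k$ with $2^k\ge d$, with $E$ trivial and $C$ a single vertex.*

For example, attach an ethyl group to each member of the last pair with $k=0$. This gives two isomers of $\mathrm{C}_{35}\mathrm{H}_{72}$ that, with the attributes of [1], have the same N-gram graph for all $W,r,T$.

## 4 Theoretical Analysis

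We state the results here and prove them in Appendix A.

**Representation Power.** Proposition 1 affects almost every large alkane.

**Theorem 1.** *Fix a finite-state rule and a width $d$, and let $s$ be as in Proposition 1. The number of $d$-equivalence classes in $\mathcal T_m$ is at most $\varepsilon_mt_m$, where*

$$\varepsilon_m=c_0\,2^{-m/3^{s+5}}$$

*and $c_0$ is an absolute constant. Hence any decoder recovers a uniformly random $G\in\mathcal T_m$ from its width-$d$ embeddings with probability at most $\varepsilon_m$. With probability at least $1-\sqrt{\varepsilon_m}$, the class of $G$ has at least $1/\sqrt{\varepsilon_m}$ members.*

The bound is uniform in $W$, $r$ and $T$, so it covers learned embeddings. It is an asymptotic statement, and it does not estimate collision rates on benchmarks of small molecules.

**Prediction Power.** The lost information includes local structure.

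**Theorem 2.** *In the same setting, let $m>2s$ and let $G$ be uniform in $\mathcal T_m$. There is a label $y(G)$, not identically zero, that is a sum over vertices of a function of their radius-$s$ balls and has the following property. Every predictor $g$ that is constant on $d$-equivalence classes satisfies $\mathbb E(g-y)^2\ge\operatorname{Var}(y)$. If $g$ takes values in $\{\pm1\}$, then*

$$\Pr[g\ne\operatorname{sign}y\mid y\ne0]=\tfrac12.$$

A linear model on Weisfeiler–Lehman subtree counts of depth $s$ computes this label exactly. The formal theorems of [1] compare the embedding with the count statistics, and we do not contradict them. Theorem 2 shows that they cannot be strengthened to a comparison with all predictors on the molecule.

**Larger Neighborhoods.** The first repair lets the attribute radius grow with $m$.

**Theorem 3.** *Use the radius-$\rho$ rule. If $(\rho+1)d^2\le(\ln m)/300$, any decoder recovers at most a fraction $c_02^{-\sqrt m/243}$ of $\mathcal T_m$ from width-$d$ embeddings. Conversely, there is a constant $c_1$ such that for $\rho\ge c_1\ln m$, all but a fraction $O(1/m)$ of $\mathcal T_m$ are determined by their 1-gram counts.*

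Thus, for fixed width, walks of unlimited length reduce the required radius by at most a constant factor compared with counting atom types alone.

**Larger Width.** The second repair lets $d$ grow. Let $d^*(\nu)$ be the least $d$ for which $d$-equivalence under the degree rule implies isomorphism among alkanes with at most $\nu$ vertex orbits.

**Theorem 4.** *For $\nu\ge36$ we have $\nu/72<d^*(\nu)\le2\nu$. Moreover, for every $k\ge0$ there are non-isomorphic alkanes with $34\cdot4^k+1$ vertices that are $2^k$-equivalent under the degree rule.*

**A Second Pass.** The third repair uses the *eccentricity* of a vertex, which is its largest distance to another vertex.

**Theorem 5.** *Let $r=1$, with algebraically independent weights for distinct types.*

*(a) If the type determines the eccentricity, the N-gram graph with $T=2m$ separates all non-isomorphic typed trees on $m$ vertices.*

*(b) If the type determines the degree, the first $m$ latent values of a vertex in an $m$-vertex tree determine its eccentricity. Here the $n$-th latent value is the part of (1) from walks ending at that vertex.*

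One pass with degree attributes therefore supplies the labels that make a second pass complete on trees. This assumes exact arithmetic, and we make no claim about numerical stability.

## 5 Conclusion

With any fixed finite-state attributes and any fixed triangular width, the N-gram graph identifies a vanishing fraction of alkanes. Logarithmic radius repairs this for most alkanes. Width linear in the number of orbits, or a second pass in exact arithmetic, repairs it for all of them.

Our lower bound uses triangularity. We do not know whether unrestricted matrices of some fixed size, together with degree attributes, separate all trees.

## A Complete Proofs

### A.1 Preliminary

We use the classical enumeration of alkanes [15, 16]:

$$t_m\sim c\,\beta^m m^{-5/2},\qquad c>0,\quad \beta=2.815\ldots \tag{3}$$

In particular, $t_m=\Omega(2^m)$ and $t_{m+j}=O(3^jt_m)$, uniformly in $m\ge1$ and $j\ge0$. We also use the standard fact that, in a forest, the color of a vertex after $\rho$ rounds of color refinement encodes exactly its radius-$\rho$ ball.

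**Proof of Lemma 1.** For scalar weights, the coefficients of the polynomial (1) count walks by their multiset of types. These coefficients determine the statistics of [1], whether or not walks with repeated types are excluded. This gives (a).

For (b), let $x^{(1)},\dots,x^{(e)}$, with $e\le d$, be the successive scalar weights. Give type $\tau$ the matrix whose entries $(j,j)$ and $(j-1,j)$ equal $\eta_jx^{(j)}_\tau$ for $j\le e$, with zeros elsewhere. In entry $(1,e)$ of (1), the coefficient of $\eta_1^{n_1}\cdots\eta_e^{n_e}$ is the walk sum that uses $x^{(1)}$ for $n_1$ positions, then $x^{(2)}$ for $n_2$ positions, and so on. Indicator weights with all $n_j=1$ give (c). ∎

**Signatures.** Fix triangular matrices for the types, and multiply each by a formal variable $\xi$. We work in the ring of upper triangular $d\times d$ matrices over $\mathbb R[[\xi]]$.

The *signature* of a typed rooted tree $X$ is $\sigma(X)=(g,h,h',u)$. Its entries are the total weights of the walks in $X$ that start and end at the root, start at the root, end at the root, and are unrestricted, respectively. Let $x$ be the weight of the root, and let bars denote sums over child subtrees. Splitting a walk at its visits to the root gives

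$$g=\sum_{j\ge0}(x\bar g)^jx,\quad h=g(1+\bar h),\quad h'=(1+\bar h')g,\quad u=\bar u+(1+\bar h')g(1+\bar h). \tag{4}$$

The series $u$ of the whole tree is $\sum_n\xi^nf_{(n)}$. Hence replacing a subtree by one with the same signature preserves every $f_{(n)}$, provided the types outside it do not change.

### A.2 Exchangeable Branches

**Lemma 2.** *Let $M$ be a diagonal matrix minus the adjacency matrix of $\Gamma$. Its diagonal entries are $a$, $p$ and $z=2p-a$ at vertices of degree 1, 2 and 3. If $M$ is invertible, then*

$$(M^{-1})_{44}=(M^{-1})_{77},\qquad (M^{-1}b)_4=(M^{-1}b)_7$$

*for every vector $b$ that is an affine function of the degree.*

*Proof.* After multiplication by $\det M$ these are polynomial identities, so we may treat $a,p$ as indeterminates. Put

$$N=pa-a^2-1,\qquad P=p^2a-p-a,\qquad \Delta=paz-2p-a.$$

Expansion gives $\Delta=pN+P$ and $zP=p\Delta+a^2$. Define a vector $v$ as follows.

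| Vertices | Values of $v$, in the same order | Sum |
|---|---|---|
| 1, 12, 2, 11, 3 | $1,\ 1,\ a,\ a,\ pa-1$ | $pa+2a+1$ |
| 4, 7 | $\Delta,\ -\Delta$ | $0$ |
| 5, 6, 13, 14, 15 | $\frac1{p+1}(\Delta+N,\ -P,\ 1-pa,\ -a,\ -1)$ | $N-a$ |
| 8, 9, 10, 16 | $2-az,\ -a,\ -1,\ -1$ | $-az-a$ |

Substitution shows that $(Mv)_i=0$ for $i\ne4,7$. Rows 5 and 6 are the two identities just stated. Since $v_3+v_8=-N$ and $v_5+v_6=N$, we also have $(Mv)_4+(Mv)_7=0$. Thus $v$ is a nonzero multiple of $M^{-1}(e_4-e_7)$. As $M$ is symmetric, $v_4+v_7=0$ gives the first assertion.

The last column of the table sums to zero, so $\mathbf1^\top v=0$. Moreover,

$$0=\mathbf1^\top Mv=(2a-p)\,\mathbf1^\top v+(p-a-1)\sum_i\deg(i)v_i.$$

Therefore $b^\top v=0$ for every $b$ affine in the degree, which is the second assertion. ∎

In the next two lemmas, $E$, $C$ and the junction carry fixed types, which are the same in every copy.

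**Lemma 3.** *For scalar weights, $\sigma(A_0)=\sigma(B_0)$.*

*Proof.* Treat the weights as $\xi$ times commuting indeterminates, and work with Laurent series in $\xi$. Reversing walks gives $h=h'$. By (4) we may remove the topmost copy of $E$. What remains has a junction at each vertex of $\Gamma$, a copy of $E$ on each of its 15 edges, and 17 copies of $C$. Walks that avoid the junctions contribute the same amount $u_0$ in both trees.

Call the root of $E$ its top, and the parent of its hole its bottom. Among walks inside $E$, let $\alpha$, $\alpha'$ and $\gamma$ be the total weights from top to top, bottom to bottom, and top to bottom. Let $\lambda$ and $\lambda'$ be the total weights starting at the top and at the bottom. If $E$ is trivial, set $\gamma=1$ and the other four quantities to zero. In all cases $\gamma\ne0$.

Consider a non-root junction $i$ with degree $k_i$ in $\Gamma$. Excursions from $i$ back to $i$ that avoid junctions in between have total interior weight

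$$s_i=\alpha'+(k_i-1)\alpha+(3-k_i)g_C.$$

Possibly empty continuations from $i$ that avoid all junctions have total weight

$$b_i=1+\lambda'+(k_i-1)\lambda+(3-k_i)h_C.$$

Define $s_i,b_i$ by these formulas at all 16 vertices. Both are affine in the degree. At the root $o\in\{4,7\}$ the true values are $2\alpha$ and $1+2\lambda$. They differ from the formulas by amounts $\theta$ and $\eta$ that do not depend on $o$.

Let $x$ be the junction weight and $\mathcal A_\Gamma$ the adjacency matrix. Then

$$x^{-1}I-\operatorname{diag}(s_i)-\gamma\mathcal A_\Gamma=\gamma M$$

with $M$ as in Lemma 2. The matrix of total walk weights between junctions is $K=(\gamma M-\theta e_oe_o^\top)^{-1}$. Both $\gamma M$ and its perturbation have the form $x^{-1}(I+O(\xi))$, so they are invertible. With $b'=b+\eta e_o$, we have

$$g=K_{oo},\qquad h=(Kb')_o,\qquad u=u_0+b'^\top Kb'.$$

By the Sherman–Morrison formula, these depend on $o$ only through $(M^{-1})_{oo}$ and $(M^{-1}b)_o$. Lemma 2 completes the proof. ∎

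**Lemma 4.** *The rooted trees $A_k$ and $B_k$ are not isomorphic, even without types. For every width $d\le2^k$, we have $\sigma(A_k)=\sigma(B_k)$.*

*Proof.* Cancelling equal child subtrees along the path to the hole shows that $E[X]\cong E[X']$ implies $X\cong X'$. So $X*Y$ determines the unordered pair $\{X,Y\}$. The two arguments of $A_0$ use 5 and 10 operations, while those of $B_0$ use 4 and 11. Hence $A_0\not\cong B_0$. Inductively, the two arguments of $A_{k+1}$ are non-isomorphic, while those of $B_{k+1}$ are isomorphic.

Let $J$ be the ideal of strictly upper triangular matrices, so $J^d=0$. We show that $\sigma(A_k)\equiv\sigma(B_k)$ modulo $J^{2^k}$. Taking a diagonal entry is a ring homomorphism, so Lemma 3 gives the case $k=0$.

Assume the congruence modulo $\mathcal I=J^{2^k}$. Call a triple $(a_1,a_2;a_0)$ of ring elements *balanced* if

$$a_1\equiv a_2\equiv a_0\pmod{\mathcal I},\qquad a_1+a_2\equiv2a_0\pmod{\mathcal I^2}.$$

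Balanced triples include the constant triples and are closed under sums and $\xi$-adic limits. They are also closed under products. Indeed, if $a_i=a_0+\epsilon_i$ and $b_i=b_0+\zeta_i$, then

$$a_1b_1+a_2b_2-2a_0b_0=(\epsilon_1+\epsilon_2)b_0+a_0(\zeta_1+\zeta_2)+\epsilon_1\zeta_1+\epsilon_2\zeta_2\in\mathcal I^2.$$

By (4), $\sigma(X*Y)=\Psi(\sigma(X)+\sigma(Y))$ for a map $\Psi$ built from constants, sums, products and limits. The triple

$$\big(2\sigma(A_k),\ 2\sigma(B_k);\ \sigma(A_k)+\sigma(B_k)\big)$$

is balanced in each component, so its image under $\Psi$ is too. Thus

$$\sigma(A_k*A_k)+\sigma(B_k*B_k)\equiv2\sigma(A_k*B_k)\pmod{\mathcal I^2}.$$

Applying $\Psi$ to both sides gives the congruence for $k+1$. ∎

**Proof of Proposition 1.** For the degree rule, take $E$ trivial and $C$ a single vertex. When a term is a branch of an alkane, its junctions have degree 3 and its other vertices have degree 1. Lemma 4 therefore applies directly.

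For a general rule, we may assume that the type is the state itself, since merging types preserves equivalence. The *outer state* of a branch of $G$ is the state of the branch on the other side of its edge. Each context $D$ defines a map $\check D:Q\to Q$ that takes the outer state of $D[X]$ to that of $X$. It is computed by applying $\delta$ along the path from the root to the hole. We seek $E$ and $C$ such that:

1. $C*C$ has the same state $q$ as $C$;
2. for the context $Z=\square*C$, the map $\check Z$ is idempotent.

Draw an arrow from the state of $X$ to the state of $D[X]$, for all branches $X$ and contexts $D$. Choose $C$ with its state $q$ in a terminal strongly connected component of this finite digraph. There is then a context $E_0$ such that $E_0[\langle C,C\rangle]$ has state $q$. Put $D=E_0[\langle\square,C\rangle]$. Since $Q$ is finite, some power $\check D^\omega$ with $\omega\ge1$ is idempotent. Take $E=D^{\omega-1}[E_0[\square]]$. Then $Z=D^\omega$, and both conditions hold.

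Let $k=\lceil\log_2d\rceil$, $A=A_k*C$ and $B=B_k*C$. These have equal size and are non-isomorphic. Suppose that $A$ occurs as a branch with outer state $q'$.

By condition 1, every term has state $q$. So the sibling of any subterm has the same state as $C$, and passing from a term to either argument applies $\check Z$ to the outer state. By condition 2, every proper subterm of $A$ has outer state $\check Z(q')$.

The type of a vertex in a copy of $C$ depends only on its position and on the outer state of that copy. The type of a junction, or of a vertex in the copy of $E$ above it, depends only on its position, the outer state of that subterm, and the two states $q$ below. Hence all copies of $E$, $C$ and the junction inside $A_k$ are typed alike. After the replacement, their copies inside $B_k$ receive these same types. All other types are unchanged, because $A_k$ and $B_k$ have the same state. Lemma 4 now gives $d$-equivalence.

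For the radius-$\rho$ rule, let $E$ be a path of $\rho$ vertices above the hole, and let $C$ be a path of $\rho+1$ vertices rooted at an end. Then $C*C$ and $C$ agree to depth $\rho$, and $\check Z$ is constant. Since $2^k\le2d-1$,

$$s=(34\cdot4^k+1)(\rho+1)\le136(\rho+1)d^2.\qquad∎$$

### A.3 Representation Power

Two distinct branches of a tree are nested, are disjoint, or together cover the tree. It follows that in a tree with more than $2s$ vertices, the branches of size $s$ are pairwise disjoint and non-adjacent. Replacing one by another branch of size $s$ does not change which edges cut off branches of size $s$.

**Proof of Theorem 1.** Put $k=\lfloor m/3^{s+5}\rfloor$. Taking $c_0\ge2$, we may assume $k\ge1$, and so $m>2s$. Replacing every branch $A$ by $B$ shows that each equivalence class contains an alkane with no branch $A$. It suffices to count these *$A$-free* alkanes.

First consider alkanes with fewer than $m/16$ edge orbits. Root such a tree at a central vertex. The stabilizer of the root has index at most 2 in the automorphism group, so it has fewer than $m/8$ edge orbits. The tree is determined by its rooted quotient tree together with a multiplicity in $\{1,2,3,4\}$ on each edge. There are at most $16^j$ such objects with $j$ edges. These alkanes therefore number $O(2^{m/2})=O(2^{-m/2}t_m)$.

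Let $n_0$ be the number of remaining $A$-free alkanes. In each, choose $k$ edge orbits and one edge from each chosen orbit. There are at least $(m/16k)^k$ choices of orbits. Subdivide each chosen edge and attach a copy of $A$ to the new vertex.

In the resulting alkane, the only branches isomorphic to $A$ are the $k$ inserted ones. Any other would be disjoint from them and not adjacent to them. It would contain no new vertex, and so would be a branch of the original tree. The result therefore determines the original alkane and the chosen orbits. By (3),

$$n_0\Big(\frac m{16k}\Big)^k\le t_{m+k(s+1)}=O\big(3^{k(s+1)}t_m\big).$$

Since $16k\,3^{s+1}/m\le16/81<1/2$, we get $n_0=O(2^{-k}t_m)$ with an absolute constant. This proves the bound on the number of classes.

A decoder is correct on at most one member of each class. Classes with fewer than $\varepsilon_m^{-1/2}$ members contain at most $\sqrt{\varepsilon_m}\,t_m$ alkanes in total. ∎

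### A.4 Prediction Power

**Proof of Theorem 2.** Let $y(G)$ be the number of branches of $G$ isomorphic to $A$, minus the number isomorphic to $B$. The branches of size $s$ rooted at a vertex are determined by its radius-$s$ ball, so $y$ has the required form. Attaching $A$ to the end of a path on $m-s$ vertices gives $y=1$.

Exchange all copies of $A$ and $B$ simultaneously. By the observation at the start of A.3, this is an involution of $\mathcal T_m$. It preserves each $d$-equivalence class and negates $y$. Thus $y$ is symmetrically distributed on every class, which gives both conclusions. ∎

### A.5 Larger Neighborhoods

**Proof of Theorem 3.** Under the first hypothesis, $3^s\le\sqrt m$, so Theorem 1 applies. For the converse, call an alkane *$\ell$-good* if no two vertex-disjoint directed paths on $\ell$ vertices have the same degree sequence.

*Most alkanes are good.* A *bead* is a branch whose root has at most two children. It represents an interior vertex of a path together with its side branches. Let $w_i(x)$ be the generating function, by size, of beads whose root has $i$ children.

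Adding two end leaves maps sequences of beads injectively to alkanes with two marked vertices. By (3), the series $\sum_j(w_0+w_1+w_2)^j$ converges for $0<x<1/\beta$. Hence $\sum_iw_i(1/\beta)\le1$. All three terms are positive, so

$$\theta:=\sum_iw_i(1/\beta)^2<1.$$

Let $\ell=3j+4$, and take two paths that violate goodness. The shortest path connecting them meets each in one vertex. There are $j$ consecutive interior positions that avoid the contact position on both paths. The $2j$ beads at these positions are disjoint, and corresponding roots have equally many children.

Remove both runs of beads and close each gap with an edge. The original tree is determined by the two runs and a smaller alkane with two marked directed edges. Since $t_n=O(\beta^n)$, at most $O(m^2\beta^m\theta^j)$ alkanes are not good. This is $O(t_m/m)$ for a suitable $j=O(\log m)$.

*Good alkanes are identified.* Let $G$ be $\ell$-good, put $R=5\ell$, and let $\varphi$ be an isomorphism from the radius-$R$ ball at $v$ to the radius-$R$ ball at $w$. We show that an automorphism of $G$ maps $v$ to $w$.

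Consider a path $v=v_0,\dots,v_R$. The map $\varphi$ preserves degrees on $P=(v_0,\dots,v_{R-1})$, so every window of $\ell$ consecutive vertices of $P$ meets its own image. Apply this to the first and last windows. Since $P\cap\varphi(P)$ is a path, there is an integer $c$ with $|c|<\ell$ such that

$$v_i=\varphi(v_{i+c})\qquad(\ell-1\le i\le R-\ell).$$

If $c\ne0$, the degree sequence on this range has period $|c|$. The range has more than $3\ell$ vertices, so it contains two disjoint windows with the same degrees, a contradiction. Hence $\varphi$ fixes $v_{\ell-1}$ and $v_\ell$.

Root $G$ at $v$, and let $S$ be the set of vertices at depth $\ell$ with a descendant at depth $R$. We have shown that $\varphi$ fixes each member of $S$ and its parent. Define $\psi$ to be the identity on $S$ and its descendants, and $\varphi$ on all other vertices. Those other vertices have depth less than $R$. So $\psi$ maps the neighbors of every vertex bijectively to the neighbors of its image. A covering map of a tree to itself is an automorphism, and $\psi(v)=w$.

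In particular, the radius-$R$ ball of a vertex of $G$ determines its radius-$(R+1)$ ball. If a tree $H$ has the same counts of radius-$(R+1)$ balls, then color refinement on $G\sqcup H$ is stable at round $R$. Vertices of equal color then have isomorphic balls of every radius, so $H\cong G$. Counts at any larger radius determine those at radius $R+1$. ∎

### A.6 Larger Width

**Proof of Theorem 4.** For the lower bound, take $E$ trivial and $C$ a single vertex. Attach a two-vertex path to the roots of $A_k$ and $B_k$. The resulting alkanes have $34\cdot4^k+1$ vertices and are $2^k$-equivalent. Each has exactly one vertex of degree 2, so an isomorphism between them would give $A_k\cong B_k$.

Let $o_k$ be the larger of the numbers of vertex orbits of the rooted trees $A_k$ and $B_k$. Then $o_0\le33$, and (2) gives $o_{k+1}\le2o_k+3$. Thus $o_k\le36\cdot2^k-3$, and both alkanes have at most $36\cdot2^k$ orbits. The largest $k$ with $36\cdot2^k\le\nu$ gives $d^*(\nu)>2^k>\nu/72$.

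For the upper bound, let $G$ and $H$ be $2\nu$-equivalent, each with at most $\nu$ orbits. On $G\sqcup H$, let $\mathfrak A$ be the algebra generated by the adjacency matrix $\mathcal A$ and the diagonal projectors $\Pi_\tau$ onto degree classes. Let $V_n$ be the span of the vectors $\Pi_{\tau_1}\mathcal A\cdots\mathcal A\Pi_{\tau_j}\mathbf1$ with $j\le n$.

These vectors are constant on orbits, and $V_{n+1}=V_1+\sum_\tau\Pi_\tau\mathcal AV_n$. The chain therefore stabilizes by $n=2\nu$, at $\mathfrak A\mathbf1$. By Lemma 1(c), $\mathbf1_G-\mathbf1_H$ is orthogonal to this space. So every diagonal projector in $\mathfrak A$ selects equally many vertices from $G$ and from $H$.

We now apply leaf pruning [3, 7]. In round $j$, delete the vertices of current degree at most 1, and let $\Lambda_j$ be their projector. Suppose that the projector $\Pi$ and the degree matrix $D$ of the current forest lie in $\mathfrak A$. Then so does $\Lambda_j$, by polynomial interpolation. So do the next projector and degree matrix,

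$$\Pi'=\Pi-\Lambda_j,\qquad D'=\Pi'(D-\mathcal A\Lambda_j\mathcal A)\Pi'.$$

Each non-central vertex has exactly one neighbor that is deleted later, which we call its parent. The parent matrix $U=\sum_{i<j}\Lambda_j\mathcal A\Lambda_i$ and its transpose lie in $\mathfrak A$. For a diagonal projector $\Pi$, the matrix $U\Pi U^\top$ is diagonal and counts the children selected by $\Pi$.

By induction on height, $\mathfrak A$ contains the projector onto the vertices with any given descendant tree. Hence $G$ and $H$ have the same multiset of descendant trees. The tallest of these are rooted at the one or two centers, and they determine the tree. ∎

### A.7 A Second Pass

**Proof of Theorem 5.** By algebraic independence, the value of each walk sum determines the corresponding integer polynomial in the weights.

(a) Suppose that two trees have the same embedding. By Cayley–Hamilton, the difference of their sequences $f_{(n)}$ satisfies a linear recurrence of order $2m$. Their full walk series are therefore equal.

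Define the depth of a vertex as its distance to the nearest center. This equals its eccentricity minus the least eccentricity. Since the 1-gram counts agree, each type has the same depth in both trees, and the center types agree.

Let $\mathbb F_j$ be the field generated over $\mathbb Q$ by the weights of types of depth greater than $j$. For a descendant tree $X$ whose root has type $\tau$ and depth $j\ge1$, formula (4) gives

$$g_X=\frac1{x_\tau^{-1}-\bar g_X},\qquad\bar g_X\in\mathbb F_j.$$

We claim that $1$ and the $g_X$, over the distinct such $X$ in either tree, are linearly independent over $\mathbb F_j$. Use downward induction on $j$. The claim at depth $j+1$ shows that $\bar g_X$ determines the multiset of child subtrees. So distinct $X$ have distinct pairs $(\tau,\bar g_X)$, and the claim follows from uniqueness of partial fractions in the variables $x_\tau^{-1}$.

Set the center weights to zero. The walk series becomes

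$$\sum_Xn_X\big(\bar u_X+(1+\bar h_X)^2g_X\big),$$

where $n_X$ counts copies of $X$ rooted at depth 1. Here $\bar u_X,\bar h_X\in\mathbb F_1$ and $1+\bar h_X\ne0$. By the claim, the numbers $n_X$ agree in the two trees. This settles the case of one center.

Suppose there are two centers, with weights $x_1,x_2$. The terms of degree one in the center weights are $x_1b_1^2+x_2b_2^2$, where

$$b_i=1+\sum_{X\text{ a child subtree of center }i}(1+\bar h_X)g_X.$$

If the center types differ, we obtain each $b_i^2$, and hence $b_i$, whose constant term is 1. If they agree, we obtain $b_1^2+b_2^2$. The numbers $n_X$ give $b_1+b_2$, so we obtain the unordered pair $\{b_1,b_2\}$. By the claim, $b_i$ determines the child subtrees of center $i$. The trees are isomorphic.

(b) Let $D$ be the degree matrix of a tree. Entrywise multiplication verifies the identity [17]

$$\big(I-\lambda\mathcal A+\lambda^2(D-I)\big)\,\big(\lambda^{\operatorname{dist}(i,j)}\big)_{i,j}=(1-\lambda^2)I.$$

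In the latent polynomials, substitute $\lambda/(1+(k-1)\lambda^2)$ for the weight of each type of degree $k$. Let $X$ be the resulting diagonal matrix of vertex weights. The latent values at vertex $i$ sum to

$$\big((X^{-1}-\mathcal A)^{-1}\mathbf1\big)_i=\frac\lambda{1-\lambda^2}\sum_j\lambda^{\operatorname{dist}(i,j)}.$$

Walks with more than $m$ vertices contribute $O(\lambda^{m+1})$, and all distances are less than $m$. So the first $m$ latent values determine the polynomial $\sum_j\lambda^{\operatorname{dist}(i,j)}$. Its degree is the eccentricity of $i$. ∎
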